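\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prb}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\lds}{lds}
\newcommand{\Id}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rip}[2]{\langle #1,#2\rangle_{\R}}
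\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Proof of the Optimal Rate for Low-Rank Tomography\\
with Bounded-Sample Joint Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak and Zhou showed that learning a state on $\C^d$ of rank at most $r$ to
small trace norm error $\eps$, by adaptive measurements of at most $t$ samples
each, has sample complexity
\[
  \Theta\left(\frac{dr}{\eps^2}\max\left\{1,\frac r{\sqrt t}\right\}\right).
\]
We give short, self-contained proofs of both bounds over the full range of
parameters.

The lower bound averages a protocol over a unitary group and then applies the
Cram\'er--Rao inequality at a single state. It needs no truncated prior, van
Trees inequality, or confidence amplification. The upper bound keeps the
Gaussian measurement of Nayak and Zhou. One change of variables gives the
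Laplace transform of its outcome, and this replaces their moment calculations
and blockwise error analysis. A count of decreasing subsequences replaces
their use of determinantal ideals.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In quantum state tomography one measures independent samples of an unknown
state $\rho$ on $\C^d$ and outputs an approximation to it. Suppose that $\rho$
has rank at most $r$ and that the target error is $\eps$ in trace norm. If all
samples can be measured together, the task takes $\Theta(dr/\eps^2)$ of
them~\cite{OW16,HHJWY17,SSW25}. If they are measured one at a time and
nonadaptively, it takes $\Theta(dr^2/\eps^2)$~\cite{HHJWY17,GKKT20,LN25}.

Between these two models lie the protocols that measure up to $t$ samples at
once and carry only classical data from one measurement to the next. Nayak and
Zhou~\cite{NZ26} determined their sample complexity by proving the following
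two theorems. The model is defined in Section~\ref{sec:model}. Throughout, we
write
\[
  \kappa\coloneqq\max\{1,r/\sqrt t\},
\]
and we call a protocol \emph{$\eps$-accurate for rank $r$} if its output state
$\widehat\rho$ satisfies $\Prb_\rho[\norm{\widehat\rho-\rho}_1\le\eps]\ge2/3$
for every state $\rho$ on $\C^d$ of rank at most $r$.

\begin{theorem}[Lower bound for adaptive protocols]
\label{thm:lower}
For a universal constant $c>0$, all integers $d\ge2$, $1\le r\le d$, $t\ge1$,
and all $0<\eps\le3/100$, an adaptive protocol that is $\eps$-accurate for
rank $r$ and measures at most $t$ samples per round needs at least
$c\,dr\kappa/\eps^2$ samples.
\end{theorem}

\begin{theorem}[Upper bound by a nonadaptive protocol]
\label{thm:upper}
For a universal constant $C$, all integers $d\ge2$, $1\le r\le d$, $t\ge1$,
and all $0<\eps\le1$, some nonadaptive protocol is $\eps$-accurate for rank
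$r$, measures at most $t$ samples per round, and uses at most
$C\,dr\kappa/\eps^2$ samples.
\end{theorem}

Our contribution is a simpler proof of each theorem. Beyond basic linear
algebra, calculus and probability, we use only Haar measure, the dimension of
the symmetric subspace, and the volume bound for nets on a sphere.

\subsection*{Related work}

Table~\ref{tab:comparison} lists the steps of~\cite{NZ26} that we replace.

\begin{table}[htb]
\centering
\caption{Steps in the original proof and their replacements.}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.53\textwidth}
                   >{\raggedright\arraybackslash}p{0.42\textwidth}@{}}
\toprule
Nayak and Zhou & This paper\\
\midrule
Van Trees inequality, truncated Gaussian prior, transfer of the Fisher bound
between parameters, inverse Lipschitz bound, confidence amplification
& Polar decomposition and unitary averaging
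  (Section~\ref{sec:lower-completion})\\
\addlinespace
Jointly measurable transcript densities and their regularity
& Martingale differences of a bounded statistic (Lemma~\ref{lem:adaptive})\\
\addlinespace
Permutation expansion of two moments, conditional law outside the support
& One change of variables (Section~\ref{sec:properties})\\
\addlinespace
Antisymmetrizers, Nullstellensatz, primeness of determinantal ideals
& Leading terms of explicit vectors (Section~\ref{sec:properties})\\
\addlinespace
Separate bounds on the blocks of the error, rank-constrained projection
& One net and eigenvalue thresholding (Section~\ref{sec:error})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bounds.}
For $r=d$, the adaptive lower bound was proved for $t=1$ by Chen, Huang, Li,
Liu, and Sellke~\cite{CHLLS23}, and for $t$ up to a small power of $1/\eps$ by
Chen, Li, and Liu~\cite{CLL24}. Keskin, Luo, Majid, and
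Radzihovsky~\cite{KLMR26} treated $r=d$ and all $t$, concurrently
with~\cite{NZ26}. They combine Schur--Weyl estimates with a truncated Gaussian
prior, a log-Sobolev inequality, and Fano's inequality.

We take from~\cite{NZ26} the plan of rotating the support of a state with flat
spectrum and bounding Fisher information round by round. The two ideas behind
Lemma~\ref{lem:insertion} are also theirs: reduce each row of the gradient to
an occupation number, and dominate that by projectors onto symmetric
subspaces. We shorten both steps by factoring the state and using an
exponential moment.

\paragraph{Upper bounds.}
For $r=d$, the optimal upper bound is due to Pelecanos, Spilecki, and
Wright~\cite{PSW25}. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25}
reproved it using purifications whose rank is itself a measurement outcome.
Lowe and Tan~\cite{LT26} gave an analysis of random purification that avoids
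the Schur transform and yields the rate for unrestricted measurements. The
measurement and the linear estimate in Section~\ref{sec:upper} are those
of~\cite{NZ26}, and resemble both of these constructions. Sub-gamma tails and
relative error bounds, of the kind in Lemma~\ref{lem:relative}, were proved
in~\cite{PSTW26} for an estimator that measures all samples together. Nets and
eigenvalue thresholding are established tools in
tomography~\cite{GKKT20,BGK15}.

\paragraph{Statistical and combinatorial tools.}
Making an estimator equivariant by averaging is the Hunt--Stein device; see
Holevo~\cite[Chapter~4]{Hol11} for the quantum setting. Comparing two bounds
on the divergence of an estimator's mean is also the pattern of the score
attack of Cai, Wang, and Zhang~\cite{CWZ23}. Our change of variables is the
usual one for the Laplace transform of a Wishart matrix. The connection
between tensor powers and monotone subsequences of random words is well known
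through the RSK correspondence; see~\cite{OW16}. Leading-term arguments
related to ours appear in invariant theory~\cite{BR01,BDM22}.

\subsection*{Organization}

Section~\ref{sec:overview} outlines the two arguments and
Section~\ref{sec:prelim} fixes the conventions. Sections~\ref{sec:lower}
and~\ref{sec:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, and
can be read independently. Section~\ref{sec:discussion} has closing remarks.

\section{Proof overview}
\label{sec:overview}

\subsection{Lower bound}

Let $r\le d/2$ and $m=d-r$. We tilt a fixed $r$-dimensional subspace by an
angle of order $\eps$, in a direction given by an isometry
$W\in\C^{m\times r}$. The off-diagonal block of the resulting state is a
multiple of $W$. From an accurate estimate we therefore obtain a contraction
$T$ whose expected inner product with $W$ is at least $r/4$. Success
probability $2/3$ is enough for this, because a failure costs about as much as
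a success gains.

After averaging the protocol over $\mathrm U(m)$, the mean of $T$ rotates with
$W$. Its derivatives along the orbit are then explicit, and the Cram\'er--Rao
inequality forces the Fisher information trace to be $\Omega(m^2r)$. Each
sample supplies only $O(\eps^2m/\kappa)$, so $\Omega(mr\kappa/\eps^2)$ samples
are needed.

\subsection{Upper bound}

A measurement of $s=\min\{t,r^2\}$ samples returns a $d\times J$ matrix $G$,
where $J$ is random. We show that
\[
  \E_\rho\bigl[\ee^{\Tr(AGG^\dagger)}\det(\Id-A)^J\bigr]
  =\bigl(\Tr\rho(\Id-A)^{-1}\bigr)^s
  \qquad\text{and}\qquad
  \E_\rho2^J\le\ee^{2\sqrt s}.
\]
Let $Y$ be the average of $(GG^\dagger-J\Id)/s$ over the rounds. The two
formulas give a Chernoff bound for every quadratic form of $Y-\rho$. A union
bound over a net places $Y-\rho$ between $\pm O(\eps)(\rho+\Id/r)$, and
thresholding the eigenvalues of $Y$ then gives trace norm error $O(\eps)$.

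\section{Preliminaries}
\label{sec:prelim}

\subsection{Matrices and measurements}

The trace, Frobenius, and operator norms are $\norm\cdot_1$, $\norm\cdot_\F$,
and $\norm\cdot_\op$. For matrices of equal shape put
$\rip XY\coloneqq\operatorname{Re}\Tr(X^\dagger Y)$, so that
$\abs{\rip XY}\le\norm X_1\norm Y_\op$. For Hermitian matrices, $X_+$ is the
positive part of $X$, and $\pm X\preceq Y$ abbreviates
$-Y\preceq X\preceq Y$. On a tensor power, $X^{[\ell]}$ is $X$ acting on
factor $\ell$. Standard basis vectors are $e_i$, and
$[k]\coloneqq\{1,\dots,k\}$. The symmetric subspace of $(\C^r)^{\otimes k}$
has dimension $\binom{r+k-1}k$.

By comparison of volumes, the unit sphere of $\C^d\cong\R^{2d}$ has a
$1/4$-net $\cN$ with at most $9^{2d}$ points. Approximating a top eigenvector
by a point of $\cN$ shows that every Hermitian $M$ satisfies
\begin{equation}
  \norm M_\op\le2\max_{v\in\cN}\abs{\ip v{Mv}}.
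  \label{eq:net}
\end{equation}

A POVM $\mathsf M$ on a finite-dimensional space has a Radon--Nikodym density
$M_z\succeq0$ with respect to the finite measure $\Tr\mathsf M$. Write $M_z$
as the sum of $\psi\psi^\dagger$ over the columns $\psi$ of $M_z^{1/2}$, and
append the column index to the outcome. This exhibits $\mathsf M$ as a
coarse-graining of a POVM of the form
\begin{equation}
  \psi_z\psi_z^\dagger\dd\nu(z),
  \qquad\int\psi_z\psi_z^\dagger\dd\nu(z)=\Id.
  \label{eq:rank-one}
\end{equation}

\subsection{The adaptive model}
\label{sec:model}

A protocol starts from a random seed $\omega_0$ whose law does not depend on
$\rho$. In round $i$, the history $\omega_{i-1}$ determines, measurably, a
number $s_i\le t$ and a POVM on $s_i$ fresh samples. Appending the outcome to
$\omega_{i-1}$ gives $\omega_i$, and no quantum system is kept. Outcomes may
lie in any measurable space. The protocol may stop adaptively, and its output
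is a measurable function of the final history. It uses at most $n$ samples if
$\sum_is_i\le n$ on every run. In that case we append rounds with $s_i=0$ so
that there are exactly $n$ rounds. A protocol is nonadaptive if its POVMs are
fixed beforehand.

\section{The adaptive lower bound from Fisher information at one state}
\label{sec:lower}

We define the hard states, bound the information in one measurement, add up
the rounds, and compare the total with what accuracy requires. Until the last
paragraph of the section, we assume $r\le d/2$ and put $m\coloneqq d-r\ge r$.

\subsection{A unitary orbit of hard states}

Let $a\coloneqq20\eps\le3/5$ and $b\coloneqq\sqrt{1-a^2}\ge4/5$. For
$W\in\C^{m\times r}$ define
\[
  V(W)\coloneqq\frac1{\sqrt r}\begin{pmatrix}b\,\Id_r\\aW\end{pmatrix},
  \qquad
  \rho(W)\coloneqq V(W)V(W)^\dagger
  =\frac1r\begin{pmatrix}b^2\Id_r&ab\,W^\dagger\\ab\,W&a^2WW^\dagger\end{pmatrix}.
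\]
If $W$ is an isometry, then $V(W)^\dagger V(W)=\Id_r/r$, so $\rho(W)$ is a
state of rank $r$. For $U\in\mathrm U(m)$, conjugation by $\Id_r\oplus U$
takes $\rho(W)$ to $\rho(UW)$.

Fix an isometry $W_0$ and a Frobenius-orthonormal basis $H_1,\dots,H_{m^2}$ of
the Hermitian $m\times m$ matrices. It is also an orthonormal basis of
$\C^{m\times m}$ over $\C$. Hence, for every $X\in\C^{m\times r}$,
\begin{equation}
  \sum_jH_j^2=m\,\Id_m,
  \qquad
  \sum_j\rip{\ii H_jW_0}X^2\le\norm{XW_0^\dagger}_\F^2=\norm X_\F^2.
  \label{eq:basis}
\end{equation}
For $\theta\in\R^{m^2}$ put $U_\theta\coloneqq\exp(\ii\sum_j\theta_jH_j)$ and
$\rho_\theta\coloneqq\rho(U_\theta W_0)$. We write $\E_\theta$ for expectation
on input $\rho_\theta$, and $\partial_j$ for $\partial/\partial\theta_j$ at
$\theta=0$. A \emph{statistic} is a bounded measurable function $f$ of the
observed data with values in $\R^{m^2}$. The divergence of its mean is denoted
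by
\[
  \Div(f)\coloneqq\sum_j\partial_j\E_\theta f_j.
\]

\subsection{The information in one joint measurement}

We state the Fisher information bound in its Cram\'er--Rao form. Put
$\Lambda\coloneqq20a^2m/\kappa$.

\begin{proposition}[One measurement]
\label{prop:one}
Every statistic $f$ of the outcome of a POVM on $s\le t$ samples satisfies
$\Div(f)^2\le\Lambda s\,\E_0\norm f^2$.
\end{proposition}

The factor $\sqrt t$ comes from the next lemma. For $h\in\C^r$ and
$\xi\in(\C^r)^{\otimes(s-1)}$, let $h\otimes_\ell\xi\in(\C^r)^{\otimes s}$ be
the result of inserting $h$ as the $\ell$-th factor.

\begin{lemma}[Inserting a vector]
\label{lem:insertion}
Let $1\le s\le r^2$. Suppose that the functions $\xi_1,\dots,\xi_s$ take
values in $(\C^r)^{\otimes(s-1)}$ and satisfy
$\int\xi_\ell\xi_\ell^\dagger\dd\nu=(\Id_r/r)^{\otimes(s-1)}$ for each $\ell$.
Then
\[
  \int\max_{\norm h=1}\Bigl\lVert\sum_{\ell=1}^sh\otimes_\ell\xi_\ell
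  \Bigr\rVert^2\dd\nu\le5s^{3/2}.
\]
\end{lemma}

\begin{proof}
On any tensor power of $\C^r$, let $N_h\coloneqq\sum_\ell(hh^\dagger)^{[\ell]}$.
Complete the unit vector $h$ to an orthonormal basis and expand in the product
basis. A basis tensor with exactly $k$ factors equal to $h$ has
$N_h$-eigenvalue $k$, and it occurs in at most $k$ of the vectors
$h\otimes_\ell\xi_\ell$. Cauchy--Schwarz in each coordinate therefore gives
\begin{equation}
  \Bigl\lVert\sum_\ell h\otimes_\ell\xi_\ell\Bigr\rVert^2
  \le\sum_\ell\ip{h\otimes_\ell\xi_\ell}{N_h(h\otimes_\ell\xi_\ell)}
  =\sum_\ell\bigl(\norm{\xi_\ell}^2+\ip{\xi_\ell}{N_h\xi_\ell}\bigr).
  \label{eq:insertion}
\end{equation}

For $S\subseteq[s-1]$, let $P_S$ project onto the tensors that are symmetric
in the factors in $S$. On $(\C^r)^{\otimes(s-1)}$ we have
\[
  2^{N_h}=(\Id+hh^\dagger)^{\otimes(s-1)}
  =\sum_S\prod_{\ell\in S}(hh^\dagger)^{[\ell]}
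  \preceq\sum_SP_S\eqqcolon\Omega.
\]
By Jensen's inequality, $\max_h\ip u{N_hu}\le\log_2\ip u{\Omega u}$ for every
unit vector $u$. Take $u=\xi_\ell/\norm{\xi_\ell}$ and average over the
probability measure $\norm{\xi_\ell}^2\dd\nu$. Concavity of the logarithm
gives
\begin{equation}
  \int\max_{\norm h=1}\ip{\xi_\ell}{N_h\xi_\ell}\dd\nu
  \le\log_2\frac{\Tr\Omega}{r^{s-1}}.
  \label{eq:jensen}
\end{equation}
Put $x\coloneqq\sqrt s/2\le r/2$. Using
$\binom{s-1}k\le s^k/k!\le x^k\ee^{s/x}$, and $(1-y)^{-1}\le4^y$ for
$0\le y\le1/2$, we get
\[
  \frac{\Tr\Omega}{r^{s-1}}
  =\sum_k\binom{s-1}k\binom{r+k-1}kr^{-k}
  \le\ee^{s/x}\Bigl(1-\frac xr\Bigr)^{-r}
  \le(2\ee^2)^{\sqrt s}\le2^{4\sqrt s}.
\]
By \eqref{eq:insertion} and \eqref{eq:jensen}, the integral in the lemma is at
most $s(1+4\sqrt s)\le5s^{3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The case $s=0$ is trivial. A statistic of a POVM is also a statistic of any
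refinement, so we may assume the form~\eqref{eq:rank-one}. On input
$VV^\dagger$, the outcome $z$ has density
\[
  q=\norm\phi^2,\qquad\text{where }\phi\coloneqq(V^\dagger)^{\otimes s}\psi_z.
\]
We work at $V=V(W_0)$, and a dot denotes the derivative in a direction
$\dot V$. Since $\dot q=2\operatorname{Re}\ip\phi{\dot\phi}$,
\begin{equation}
  \dot q^2\le4q\norm{\dot\phi}^2.
  \label{eq:amplitude}
\end{equation}
In particular $\dot q=0$ wherever $q=0$. Applying Cauchy--Schwarz to
$\Div(f)=\int\sum_jf_j\,\partial_jq\dd\nu$ gives the Cram\'er--Rao inequality
\[
  \Div(f)^2\le\cI\cdot\E_0\norm f^2,
  \qquad
  \cI\coloneqq\int_{q>0}\frac1q\sum_j(\partial_jq)^2\dd\nu.
\]
It remains to show that the Fisher information trace $\cI$ is at most
$\Lambda s$.

\emph{Case $s\le r^2$.} For fixed $z$, regard $q$ as a function of an
unconstrained $W\in\C^{m\times r}$, and let $Q$ be its gradient at $W_0$ with
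respect to $\rip\cdot\cdot$. Then $\partial_jq=\rip{\ii H_jW_0}Q$. By
\eqref{eq:basis}, and splitting $Q$ into rows,
\[
  \sum_j(\partial_jq)^2\le\norm Q_\F^2
  =\sum_{i=1}^m\max_{\norm h=1}\rip{e_ih^\dagger}Q^2.
\]
The number $\rip{e_ih^\dagger}Q$ is $\dot q$ for the direction
$\dot V=(a/\sqrt r)\,e_{r+i}h^\dagger$. In this direction the product rule
gives
\[
  \dot\phi=\frac a{\sqrt r}\sum_{\ell=1}^sh\otimes_\ell\xi_{i,\ell},
  \qquad
  \xi_{i,\ell}\coloneqq
  \bigl((V^\dagger)^{\otimes(\ell-1)}\otimes e_{r+i}^\dagger\otimes
  (V^\dagger)^{\otimes(s-\ell)}\bigr)\psi_z.
\]
By \eqref{eq:rank-one},
$\int\xi_{i,\ell}\xi_{i,\ell}^\dagger\dd\nu=(V^\dagger V)^{\otimes(s-1)}
=(\Id_r/r)^{\otimes(s-1)}$. Now \eqref{eq:amplitude} and
Lemma~\ref{lem:insertion}, applied for each $i$, yield
\[
  \cI\le m\cdot\frac{4a^2}r\cdot5s^{3/2}\le\Lambda s,
\]
because $\sqrt s/r\le\min\{1,\sqrt t/r\}=1/\kappa$.

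\emph{Case $s>r^2$.} Here $\kappa=1$, and the usual quantum Fisher information
argument~\cite{BC94} suffices. The derivative $\partial_j\rho_\theta$ arises
from $\dot V=\ii\bigl((0\oplus H_j)-\beta\Id\bigr)V$ for any real $\beta$,
since a phase on $V$ does not change $VV^\dagger$. Take
$\beta=\Tr\bigl(V^\dagger(0\oplus H_j)V\bigr)$. As $\norm V_\F=1$, this
removes the component along $V$, so
\[
  \Tr(V^\dagger\dot V)=0,
  \qquad
  \norm{\dot V}_\F^2\le\norm{(0\oplus H_j)V}_\F^2
  =\frac{a^2}r\norm{H_jW_0}_\F^2.
\]
The $s$ terms in the derivative of $(V^\dagger)^{\otimes s}$ are then
Frobenius-orthogonal, and \eqref{eq:rank-one} gives
$\int\norm{\dot\phi}^2\dd\nu=s\norm{\dot V}_\F^2$. Summing
\eqref{eq:amplitude} over $j$ and using \eqref{eq:basis}, we obtain
$\cI\le4a^2ms\le\Lambda s$.
\end{proof}

\subsection{Accumulation over adaptive rounds}

The next lemma is the chain rule for Fisher information in dual form. We
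decompose the statistic rather than the score, so no density for the
transcript is needed.

\begin{lemma}[A whole protocol]
\label{lem:adaptive}
If an adaptive protocol uses at most $t$ samples per round and at most $n$ in
total, then every statistic $f$ of its final history satisfies
$\Div(f)^2\le\Lambda n\,\E_0\norm f^2$.
\end{lemma}

\begin{proof}
For every history $\omega_i$, let $F_i(\omega_i)$ be the mean of $f$ when the
protocol is continued from $\omega_i$ on input $\rho_0$. Put
$D_i\coloneqq F_i(\omega_i)-F_{i-1}(\omega_{i-1})$. Then $f=F_0+\sum_iD_i$,
and $\E_\theta F_0$ does not depend on $\theta$. On input $\rho_0$ the $D_i$
are martingale differences, so $\sum_i\E_0\norm{D_i}^2\le\E_0\norm f^2$.

Let $g_i(\omega,\theta)$ be the mean of $D_i$ when round $i$ is run from
history $\omega$ on input $\rho_\theta$. Then $g_i(\omega,0)=0$. Each
coordinate of $g_i(\omega,\theta)$ has the form
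$\Tr(O\rho_\theta^{\otimes s_i})$ with $\norm O_\op\le2\sup\norm f$. So the
first two derivatives of $g_i$ in $\theta$ are bounded near $0$, uniformly in
$\omega$. Moreover, the law of $\omega_{i-1}$ moves by $O(\norm\theta)$ in
total variation, because each round's conditional law does. It follows that
\[
  \E_\theta D_i=\E_\theta g_i(\omega_{i-1},\theta)
  =\E_0g_i(\omega_{i-1},\theta)+O(\norm\theta^2),
\]
and we may differentiate under $\E_0$. Apply Proposition~\ref{prop:one} at
each fixed history $\omega_{i-1}$, and then Cauchy--Schwarz:
\[
  \abs{\Div(f)}
  \le\sum_i\E_0\sqrt{\Lambda s_i\,\E_0\bigl[\norm{D_i}^2\bigm|\omega_{i-1}\bigr]}
  \le\Bigl(\Lambda\E_0\sum_is_i\Bigr)^{1/2}
     \Bigl(\sum_i\E_0\norm{D_i}^2\Bigr)^{1/2}.
\]
The lemma follows since $\sum_is_i\le n$.
\end{proof}

\subsection{Completing the lower bound}
\label{sec:lower-completion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
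Consider a protocol as in the theorem that uses at most $n$ samples. Let
$\widehat W$ be $r/(ab)$ times the lower left $m\times r$ block of its output,
and let $T$ be the partial isometry in the polar decomposition of
$\widehat W$. Thus $\norm T_\op\le1$ and
$\rip{\widehat W}T=\norm{\widehat W}_1$.

Suppose the input is $\rho(W)$ for an isometry $W$, so $\norm W_1=r$. On a
successful run, $\norm{\widehat W-W}_1\le r\eps/(ab)\le r/16$, and hence
\[
  \rip WT\ge\norm{\widehat W}_1-\norm{\widehat W-W}_1
  \ge r-2\norm{\widehat W-W}_1\ge\frac{7r}8.
\]
On every run, $\rip WT\ge-r$. The mean $\mu(W)$ of $T$ therefore satisfies
\[
  \rip W{\mu(W)}\ge\frac23\cdot\frac{7r}8-\frac r3=\frac r4.
\]

Now modify the protocol. Add a Haar random $U\in\mathrm U(m)$ to the seed,
apply $\Id_r\oplus U$ to each sample before it is measured, and report
$T'\coloneqq U^\dagger T$. The sample counts are unchanged. On input
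$\rho(W)$, the mean of $T'$ is
$\bar\mu(W)\coloneqq\E_U[U^\dagger\mu(UW)]$. Invariance of Haar measure and
the preceding bound give
\[
  \bar\mu(U_\theta W_0)=U_\theta\,\bar\mu(W_0),
  \qquad
  \rip{W_0}{\bar\mu(W_0)}=\E_U\rip{UW_0}{\mu(UW_0)}\ge\frac r4.
\]
Define a statistic of the modified protocol by
$f_j\coloneqq\rip{\ii H_jW_0}{T'}$. By \eqref{eq:basis},
$\norm f^2\le\norm{T'}_\F^2\le r$ and
\[
  \Div(f)=\sum_j\rip{\ii H_jW_0}{\ii H_j\bar\mu(W_0)}
  =m\rip{W_0}{\bar\mu(W_0)}\ge\frac{mr}4.
\]
Lemma~\ref{lem:adaptive} now gives $(mr/4)^2\le\Lambda nr$. Since $m\ge d/2$
and $a=20\eps$,
\[
  n\ge\frac{mr\kappa}{320a^2}\ge\frac{dr\kappa}{256000\,\eps^2}.
\]

Finally, let $r>d/2$. A protocol that is $\eps$-accurate for rank $r$ is also
$\eps$-accurate for rank $\lfloor d/2\rfloor\ge r/3$. Applying the bound at
that rank loses a factor of at most $9$.
\end{proof}

\section{Tomography with the Gaussian measurement}
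\label{sec:upper}

Put $s\coloneqq\min\{t,r^2\}$, so that $\kappa=r/\sqrt s$. We first define the
measurement of~\cite{NZ26} on $s$ samples and check that it is a POVM.

For $k\in[d]$, let $\gamma_k$ be the law on $\C^{d\times k}$ with density
$\pi^{-dk}\ee^{-\Tr GG^\dagger}$, and set
\[
  \Gamma_k\coloneqq\int(GG^\dagger)^{\otimes s}\dd\gamma_k(G).
\]
Let $\Pi_k$ project onto the range of $\Gamma_k$, and let $\Pi_0\coloneqq0$.
Appending a column to $G$ increases $GG^\dagger$, and hence
$(GG^\dagger)^{\otimes s}$, in the semidefinite order. So
$\Pi_{k-1}\preceq\Pi_k$. Also $\Pi_d=\Id$, since a square Gaussian matrix is
almost surely invertible. Thus the operators
$\Delta_k\coloneqq\Pi_k-\Pi_{k-1}$ are projectors with sum $\Id$. Put
$L_k\coloneqq\Gamma_k^{-1/2}\Delta_k$, with the inverse taken on the range of
$\Gamma_k$. Then $L_k^\dagger\Gamma_kL_k=\Delta_k$, so
\begin{equation}
  \mathsf M(k,\dd G)\coloneqq
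  L_k^\dagger(GG^\dagger)^{\otimes s}L_k\dd\gamma_k(G)
  \label{eq:povm}
\end{equation}
is a POVM. Its outcome $(J,G)$ has $G\in\C^{d\times J}$ and
$\Prb_\rho[J\le k]=\Tr(\Pi_k\rho^{\otimes s})$.

\subsection{The protocol}

Set
\[
  \eta\coloneqq\frac\eps{10},\qquad
  B\coloneqq\left\lceil\frac{1024\,dr\kappa}{s\eta^2}\right\rceil,\qquad
  n\coloneqq Bs.
\]
Measure $B$ batches of $s$ samples with $\mathsf M$, obtaining
$(J_1,G_1),\dots,(J_B,G_B)$. Compute
\[
  K\coloneqq\sum_{i=1}^BJ_i,\qquad
  Y\coloneqq\frac1n\Bigl(\sum_{i=1}^BG_iG_i^\dagger-K\Id\Bigr),\qquad
  \sigma\coloneqq\Bigl(Y-\frac\eta r\Id\Bigr)_+,
\]
and output $\widehat\rho\coloneqq\sigma/\Tr\sigma$. If $\sigma=0$, output a
fixed state. The analysis uses only the following two facts about $\mathsf M$.

\begin{proposition}[Two exponential moments]
\label{prop:moments}
For every state $\rho$ and every Hermitian $A\prec\Id$, the outcome $(J,G)$ of
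$\mathsf M$ on $\rho^{\otimes s}$ satisfies
\begin{align}
  \E_\rho\bigl[\ee^{\Tr(AGG^\dagger)}\det(\Id-A)^J\bigr]
  &=\bigl(\Tr\rho(\Id-A)^{-1}\bigr)^s,
  \label{eq:laplace}\\
  \E_\rho2^J&\le\ee^{2\sqrt s}.
  \label{eq:columns}
\end{align}
\end{proposition}

\subsection{Exponential moments of the measurement}
\label{sec:properties}

\begin{proof}[Proof of \eqref{eq:laplace}]
The law $\gamma_k$ is unitarily invariant, so $\Gamma_k$ commutes with
$(\ee^{\ii\tau H})^{\otimes s}$ for all Hermitian $H$ and real $\tau$.
Differentiating shows that it commutes with $\sum_\ell H^{[\ell]}$, and
exponentiating, with $(\ee^H)^{\otimes s}$. In particular, for
$X\coloneqq(\Id-A)^{-1/2}\succ0$, the operator $X^{\otimes s}$ commutes with
every $\Gamma_k$. It therefore commutes with every $L_k$ and $L_k^\dagger$.

If $G$ has law $\gamma_k$, then $XG$ has law
$\ee^{\Tr(AGG^\dagger)}\det(\Id-A)^k\dd\gamma_k(G)$. Consequently
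\[
  \int\ee^{\Tr(AGG^\dagger)}\det(\Id-A)^k\,\mathsf M(k,\dd G)
  =L_k^\dagger X^{\otimes s}\Gamma_kX^{\otimes s}L_k
  =X^{\otimes s}\Delta_kX^{\otimes s}.
\]
The sum over $k$ is $((\Id-A)^{-1})^{\otimes s}$. Take its trace against
$\rho^{\otimes s}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:columns}]
By unitary invariance we may assume $\rho=\operatorname{diag}(p_1,\dots,p_d)$.
For a word $w\in[d]^s$, put
$e_w\coloneqq e_{w_1}\otimes\dots\otimes e_{w_s}$ and
$p_w\coloneqq\prod_\ell p_{w_\ell}$. Let $\lds(w)$ be the length of a longest
strictly decreasing subsequence of $w$. We claim that for each $k\in[d]$,
\begin{equation}
  \Tr(\Pi_k\rho^{\otimes s})\ge\sum_{w:\,\lds(w)\le k}p_w.
  \label{eq:domination}
\end{equation}

Let $\lds(w)\le k$. As in the familiar proof of the Erd\H os--Szekeres
theorem, color position $\ell$ by the length $c_\ell\in[k]$ of a longest
strictly decreasing subsequence ending there. On each color class, $w$ is
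nondecreasing. Let $v_w$ be the sum of $e_{w'}$ over the distinct words $w'$
obtained from $w$ by permuting letters within color classes. These vectors
have three properties.
\begin{enumerate}
\item \emph{They lie in the range of $\Gamma_k$.} If $x\in\ker\Gamma_k$, then
  $(G^\dagger)^{\otimes s}x=0$ for almost every $G$. So
  $\ip x{Ge_{c_1}\otimes\dots\otimes Ge_{c_s}}$ is the zero polynomial in the
  entries of $G$. Its coefficient of $\prod_\ell G_{w_\ell c_\ell}$ is
  $\ip x{v_w}$, and hence $v_w\perp x$.
\item \emph{They are linearly independent.} Each color class of $w$ is already
  sorted, so $w$ is the lexicographically first word occurring in $v_w$.
  Different vectors thus have different leading terms.
\item \emph{They satisfy $\rho^{\otimes s}v_w=p_wv_w$.} All words occurring in
  $v_w$ are rearrangements of $w$.
\end{enumerate}
Their span is therefore a $\rho^{\otimes s}$-invariant subspace of the range
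of $\Pi_k$. The trace of $\rho^{\otimes s}$ on it is the right side of
\eqref{eq:domination}, which proves the claim.

By \eqref{eq:domination}, $J$ is stochastically dominated by $\lds(w)$, where
the letters of $w$ are drawn independently from $p$. A word $w$ has at least
$2^{\lds(w)}$ strictly decreasing subsequences, counting the empty one. By
symmetry, any given $j$ positions carry a strictly decreasing subsequence with
probability at most $1/j!$. Hence
\[
  \E_\rho2^J\le\sum_j\binom sj\frac1{j!}
  \le\sum_j\Bigl(\frac{s^{j/2}}{j!}\Bigr)^2\le\ee^{2\sqrt s}.\qedhere
\]
\end{proof}

\subsection{The error of the estimate}
\label{sec:error}

\begin{lemma}[Relative error]
\label{lem:relative}
For every state $\rho$, with probability at least $3/4$,
\begin{equation}
  \pm(Y-\rho)\preceq\eta\Bigl(\rho+\frac\Id r\Bigr).
  \label{eq:relative}
\end{equation}
\end{lemma}

\begin{proof}
For $\abs x\le1/2$ we have $\ln(1-x)\ge-x-x^2$ and $(1-x)^{-1}\le1+x+2x^2$.
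So every Hermitian $A$ with $\norm A_\op\le1/2$ satisfies
\[
  \det(\Id-A)\ge\ee^{-\Tr A-\Tr A^2},
  \qquad
  \Tr\rho(\Id-A)^{-1}\le\ee^{\Tr\rho A+2\Tr\rho A^2}.
\]
Multiplying \eqref{eq:laplace} over the $B$ independent rounds then gives
\begin{equation}
  \E_\rho\exp\bigl(n\Tr A(Y-\rho)-K\Tr A^2-2n\Tr\rho A^2\bigr)\le1.
  \label{eq:chernoff}
\end{equation}
Let $\mathcal E$ be the event that $K\le6B\sqrt s=6n\kappa/r$. By
\eqref{eq:columns} and Markov's inequality applied to $2^K$, it fails with
probability at most $(\ee^2/64)^{B\sqrt s}<1/8$.

Put $R\coloneqq(\Id+r\rho)^{-1/2}$ and $M\coloneqq R(Y-\rho)R$. Then
\eqref{eq:relative} is equivalent to $\norm M_\op\le\eta/r$. Fix a unit vector
$v$, and let $u\coloneqq Rv$, so that $\norm u\le1$ and
$\ip u{\rho u}\le1/r$. Take $A=\pm\lambda uu^\dagger$ with
$\lambda\coloneqq\eta/(32\kappa)$. Then
$\Tr A(Y-\rho)=\pm\lambda\ip v{Mv}$, and on $\mathcal E$,
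\[
  K\Tr A^2+2n\Tr\rho A^2\le\lambda^2\Bigl(K+\frac{2n}r\Bigr)
  \le\frac{8\lambda^2n\kappa}r.
\]
Markov's inequality and \eqref{eq:chernoff} now give
\[
  \Prb_\rho\Bigl[\mathcal E\text{ and }\abs{\ip v{Mv}}>\frac\eta{2r}\Bigr]
  \le2\exp\Bigl(-\frac{n\lambda\eta}{2r}+\frac{8\lambda^2n\kappa}r\Bigr)
  =2\exp\Bigl(-\frac{n\eta^2}{128\,r\kappa}\Bigr)\le2\ee^{-8d}.
\]
The sum of these probabilities over $v\in\cN$ is at most
$2\cdot81^d\ee^{-8d}<1/8$. By \eqref{eq:net}, $\norm M_\op\le\eta/r$ with
probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho$ have rank at most $r$, and suppose that \eqref{eq:relative} holds.
The matrix $Z\coloneqq Y-(\eta/r)\Id$ then satisfies
\[
  (1-\eta)\rho-\frac{2\eta}r\Id\preceq Z\preceq(1+\eta)\rho.
\]
By the upper bound, $Z$ has at most $r$ positive eigenvalues, so $\sigma=Z_+$
has rank at most $r$. By the lower bound, no eigenvalue of $Z$ is below
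$-2\eta/r$, so $Z\preceq\sigma\preceq Z+(2\eta/r)\Id$. Therefore
\[
  \pm(\sigma-\rho)\preceq\eta\rho+\frac{2\eta}r\Id.
\]
The matrix $\sigma-\rho$ has at most $2r$ nonzero eigenvalues. Evaluating this
inequality on corresponding orthonormal eigenvectors and summing gives
$\norm{\sigma-\rho}_1\le\eta+4\eta=5\eta$. In particular
$\abs{\Tr\sigma-1}\le5\eta<1$, so $\sigma\ne0$ and
\[
  \norm{\widehat\rho-\rho}_1
  \le\abs{1-\Tr\sigma}+\norm{\sigma-\rho}_1\le10\eta=\eps.
\]
By Lemma~\ref{lem:relative}, this happens with probability at least $3/4$. The
protocol is nonadaptive and measures $s\le t$ samples per round. Since
$s\le r^2\le dr$, it uses $n\le1024\,dr\kappa/\eta^2+s=O(dr\kappa/\eps^2)$
samples.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The square root in the rate has the same origin in both proofs. In each we
bound an exponential moment by a sum over subsets of the $s$ samples, and a
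subset of size $j$ has weight roughly $1/j!$. In the lower bound this weight
is the relative dimension of the symmetric subspace. In the upper bound it is
the probability that $j$ random letters decrease. In both cases the sum is
$\ee^{O(\sqrt s)}$.

The argument of~\cite{NZ26} also covers protocols that are only required to
succeed on states of rank exactly $r$, by means of a depolarizing channel.
This version follows from Theorem~\ref{thm:lower} by continuity. A state
$\rho$ of smaller rank is a limit of states of rank $r$, and the law of the
output is continuous in the input in total variation. Hence
$\Prb_\rho[\norm{\widehat\rho-\rho}_1\le\eps+\delta]\ge2/3$ for every
$\delta>0$, and so also for $\delta=0$.

We have not optimized the constants, and we do not address the gate complexity
of the measurement~\eqref{eq:povm}.

\section{AI disclosure}

An AI system produced the proofs and the text of this paper. They have not
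been independently refereed.

\end{document}
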